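# THE PRICE OF UTILITY-DRIVEN ASYNCHRONY: NEAR-OPTIMAL UPLOADS UNDER DRIFT, CHURN AND STALENESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In utility-driven federated learning (FL), a client communicates in response to changes in its own objective. The convergence theorem proposed for this setting by Anonymous (2027) needs bounded gradients, applies under staleness only while the horizon is below the number of clients $K$, and does not bound communication. We give an algorithm that attains the optimal nonconvex stationarity rate at every horizon under staleness, client churn, drift and arbitrary heterogeneity, and we determine the number of uploads that drift makes necessary. At accuracy $\varepsilon$, local drift with average $p$-variation $W_p$ costs $\widetilde\Theta(K^{1-p/2}W_p/\varepsilon^p)$ uploads. One algorithm attains this for all $0<p\le2$ without knowing the drift. In particular, an average utility change $U$ per client costs $\widetilde O(LU/\varepsilon^2)$ uploads across the whole population, with no polynomial dependence on $K$. Only drift of the global objective carries a factor $\sqrt K$, and that factor is necessary. For $1\le p\le2$, protocols scheduled by the server must pay $K^{2-p}$, the square of our factor.

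## 1 INTRODUCTION

An FL server cannot see when a client's data change. Anonymous (2027), henceforth *the source paper*, therefore proposes that clients decide when to communicate, through a client pool and a server pool. Its main result (Theorem 1, with the rate in Theorem 3) bounds the smallest squared gradient norm along the iterates of its algorithm, UAsyncFL.

That result has three limitations. First, its condition $\tau_{\max}<(1-\rho_{\max})K/(3ET+\rho_{\max})$ forces $T<K/3$ once there is any staleness. Second, it needs bounds on gradients and on their disagreement. Third, it does not say how often clients must speak, so it cannot show a benefit from letting them decide. Its stated $O(1/(KT))$ rate also fails on a one-dimensional example (Section A.5).

We keep the two pools and replace the updates. Each client measures the quadratic variation of its gradient by a Bellman recursion and sends random *ticks* at that rate. The ticks form a common clock that runs fast exactly when the population changes. Clients report changes over dyadic intervals of this clock, and large changes are more likely to be reported.

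**Contributions:**

- We prove a high-probability stationarity bound for all $T$, $K$ and delay bounds, together with an upload bound that adapts to unknown drift and churn (Theorem 1).
- We show that the local drift, global drift and churn terms of the upload bound are each necessary up to logarithms, even with unlimited local computation (Theorem 2).
- We prove a quadratic separation, in the dependence on $K$, between client-initiated and server-scheduled communication.

## 2 RELATED WORK

We group earlier results by the kind of change they allow.

**Exogenous asynchrony.** Delayed updates for a fixed objective are analyzed by Xie et al. (2019), Nguyen et al. (2022) and Koloskova et al. (2022). Without delays, SPIDER and PAGE use $O(K+\sqrt K L\Delta/\varepsilon^2)$ component gradients (Fang et al., 2018; Li et al., 2021). This is optimal for incremental first-order methods, even under individual smoothness (Peng et al., 2026). With delay $\tau$, Jiang et al. (2026) obtain $O(K+(\sqrt K+\min\{\tau,K-1\})L\Delta/\varepsilon^2)$ evaluations. These results do not allow drift or churn. Without drift and churn, our upload count reduces to the count of PAGE up to logarithms.

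**Endogenous asynchrony.** Variation budgets are due to Besbes et al. (2015). Guan et al. (2024) give tight stationarity regret under such a budget for a single learner, and our stationarity bound is a delayed version of their rate. What is new is how few uploads attain it. Dorn et al. (2026) study drifting convex clients, but contact every client.

**Client-initiated communication.** LAG (Chen et al., 2018) and 3PC (Richtárik et al., 2022) skip uploads under a fixed objective, without a worst-case saving over full participation. Norm-proportional sampling appears in Chen et al. (2022). In distributed counting, randomization reduces a factor $K$ to $\sqrt K$ (Huang et al., 2012), also for adaptive inputs (Xiong et al., 2023). Felber & Ostrovsky (2016) treat non-monotone streams through a first-order variation. These tracking results are the closest precursors of our case $p=1$.

**Borrowed tools.** Sums of dyadic differences appear in continual counting (Dwork et al., 2010), nested variance reduction (Zhou et al., 2018) and difference estimators (Woodruff & Zhou, 2021). Using $p$-variation as a time change is standard for rough paths (Friz & Victoir, 2010).

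In summary, these methods fix the objective, contact everyone, or pay $\sqrt K$ per unit of first-order variation. To our knowledge, the factor $K^{1-p/2}$, its disappearance at $p=2$, and the matching lower bounds are new.

## 3 UTILITY-DRIVEN ASYNCHRONOUS FL

**Notations:** Rounds are $t=0,\dots,T-1$. The set $S_t$ of active clients has size $K$, and client $i\in S_t$ has loss $f_i^t:\mathbb R^d\to\mathbb R$. The server model is $\theta_t$. Put
$$F_t=\frac1K\sum_{i\in S_t}f_i^t,\qquad G_t=F_t-\inf F_t,\qquad \Delta=G_0(\theta_0).$$
For $t<0$, set $F_t=F_0$ and $\theta_t=\theta_0$. We write $\operatorname{osc}f=\sup f-\inf f$.

**Assumption 1 (Losses).** Each $f_i^t$ is $L$-smooth and each $F_t$ is bounded below. We have $\|\nabla f_i^t\|\le g_M$, where $g_M=\infty$ is allowed. Clients can evaluate their gradients; Corollary 2 allows noise.

**Assumption 2 (Churn).** Each client is active during one interval of rounds and stays reachable for $2\tau$ further rounds. There are $\Gamma$ replacements in total. The losses and the sets $S_t$ are fixed in advance and unknown to the server.

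**Assumption 3 (Staleness).** A message sent in round $t$ is readable by the start of round $t+\tau$, for a known integer $\tau\ge1$. Delays are otherwise arbitrary.

The cost $M$ is the number of client-to-server messages. Broadcasts and local computation are not charged.

**Local drift.** Let $d_i(s,t)=\sup_\theta\|\nabla f_i^t(\theta)-\nabla f_i^s(\theta)\|$. Define
$$W_p=\frac1K\sum_i\max_{s_0<\dots<s_r}\sum_{j=1}^r d_i(s_{j-1},s_j)^p,\qquad U=\frac1K\sum_i\sum_t\operatorname{osc}(f_i^t-f_i^{t-1}),$$
where all rounds lie in the active interval of client $i$. Thus $U$ is the average change of utility per client.

**Global drift.** The usual budget is $\bar V=\sum_t\operatorname{osc}(F_t-F_{t-1})$. We need only the drift felt at the server's iterates. With $D_t=\|\nabla F_t(\theta_t)-\nabla F_{t-3\tau}(\theta_t)\|$, let
$$V=\sum_{t=1}^{T-1}\big[G_t(\theta_t)-G_{t-1}(\theta_t)\big]_++\frac1{\tau L}\sum_{t=0}^{T-1}D_t^2 .$$
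Both quantities include the effect of churn on $F_t$. Both vanish if $F_t$ is constant, however much the individual clients change.

## 4 THE VARIATION CLOCK: AN ALGORITHM

Fix an accuracy $\varepsilon>0$ and $\delta\in(0,1)$, and set
$$\Lambda=2\ln\frac{4KT}{\delta},\qquad R=\frac{\sqrt K\,\varepsilon}{6\Lambda},\qquad \eta=\frac1{16\tau L}.$$

Let $N(t)$ be the number of ticks sent up to round $t$, with $N(-1)=0$. Let $t_n=\min\{t:N(t)\ge n\}$ for $n\ge1$, and $t_0=-1$.

For $n\ge1$, let $\ell(n)$ be the largest power of two dividing $n$, and put $n'=n-\ell(n)$. Let $\mathcal C(N)$ consist of the positive terms of $N,N',N'',\dots$. From the binary expansion of $N$,
$$n\in\mathcal C(N)\iff n\le N<n+\ell(n).\tag{1}$$
Block $n$ is *opened* if $n\in\mathcal C(N(t_n))$. Its threshold is $\rho_n=R\sqrt{K/(\ell(n)+\Lambda)}$.

**Algorithm 1: Client $i$.** Before arrival, the variables $z_i,c_i,y_i,\omega_i$ are zero. Messages carry time stamps. In each active round $t$:

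1. Compute $z_i(t)=\nabla f_i^t(\theta_{t-\tau})$.
2. If $\|z_i(t)-c_i(t-1)\|>R/2$, *refresh*: set $c_i(t)=z_i(t)$ and upload it. Otherwise keep $c_i(t)=c_i(t-1)$. Put $y_i(t)=z_i(t)-c_i(t)$.
3. Compute
$$\omega_i(t)=\max_{-1\le s<t}\big\{\omega_i(s)+\|y_i(t)-y_i(s)\|^2/R^2\big\}\tag{Clock}$$
and send a tick with probability $\omega_i(t)-\omega_i(t-1)$.
4. In round $t+2\tau$, for each opened block $n$ with $t_n=t$, put
$$u_{i,n}=y_i(t_n)-y_i(t_{n'}),\qquad q_{i,n}=\min\{1,\|u_{i,n}\|/\rho_n\}.$$
With probability $q_{i,n}$, upload $\hat u_{i,n}=u_{i,n}/q_{i,n}$.

A client that has ever uploaded a vector sends one departure notice, $2\tau$ rounds after its last active round. Every $\hat u_{i,n}$ that is not uploaded is zero.

**Algorithm 2: Server.** In round $t$, publish $\theta_t$ and, if $t\ge\tau$, the count $N(t-\tau)$. Define
$$g_s=\frac1K\sum_{i\in S_s}\Big(c_i(s)+\sum_{n\in\mathcal C(N(s))}\hat u_{i,n}\Big).\tag{2}$$
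Update
$$\theta_{t+1}=\theta_t-\eta v_t,\qquad v_t=\begin{cases}g_{t-3\tau}&\text{if }t\ge3\tau\text{ and }\|g_{t-3\tau}\|\ge4\varepsilon,\\0&\text{otherwise.}\end{cases}\tag{Server Update}$$

These steps are well defined. The function $\omega_i$ is nondecreasing and $\|y_i\|\le R/2$, so the tick probabilities lie in $[0,1]$. Clients know $N(t)$ by round $t+2\tau$. All vectors and departure notices needed for $g_s$ arrive by round $s+3\tau$. Messages are used at fixed deadlines, so the execution does not depend on the actual delays.

### 4.1 ANALYSIS

We ask whether the method converges, and what each source of asynchrony costs. Proofs are in the Appendix.

**Theorem 1 (Convergence and uploads).** *Let Assumptions 1–3 hold, let $\varepsilon\le g_M$, and put $\kappa=\min\{\sqrt K,g_M/\varepsilon\}$. With probability at least $1-\delta$,*
$$\frac1T\sum_{t=0}^{T-1}\|\nabla F_t(\theta_t)\|^2\le100\,\varepsilon^2+\frac{216\,\tau L(\Delta+V)}{T},\tag{3}$$
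*and, simultaneously for all $p\in(0,2]$,*
$$M\le C\Lambda^3\Big[\underbrace{\kappa^2\Big(1+\frac\Gamma K\Big)}_{\text{(I) Arrivals}}+\underbrace{\frac{\kappa L\Delta}{\varepsilon^2}}_{\text{(II) Optimization}}+\underbrace{\frac{\kappa LV}{\varepsilon^2}}_{\text{(III) Global drift}}+\underbrace{\frac{\kappa^{2-p}W_p}{\varepsilon^p}}_{\text{(IV) Local drift}}\Big],\tag{4}$$
*where $C$ is an absolute constant.*

The algorithm does not use $g_M,\Delta,V,W_p,p$ or $\Gamma$. If the average objective is fixed, as in the source paper's analysis, then $V=0$. The choice $\varepsilon^2=\tau L\Delta/T$ then gives the rate $O(\tau L\Delta/T)$ at every horizon.

**Corollary 1 (Utility form).** *We always have $V\le13\bar V$ and $W_2\le4LU$. Hence, on the event of Theorem 1,*
$$M=O\Big(\Lambda^3\Big[\kappa^2\Big(1+\frac\Gamma K\Big)+\frac{\kappa L(\Delta+\bar V)}{\varepsilon^2}+\frac{LU}{\varepsilon^2}\Big]\Big).$$

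The delay does not appear in this count. With bounded gradients, $\kappa\le g_M/\varepsilon$, so $K$ enters only through $\Lambda$ and the turnover $\Gamma/K$.

**Effect of heterogeneity.** The main step is to track the mean of $K$ paths that depend on the algorithm's own earlier errors. Define
$$\Omega_i=\max_{s_0<\dots<s_r}\sum_j\min\Big\{1,\frac{\|z_i(s_j)-z_i(s_{j-1})\|^2}{R^2}\Big\},\qquad\Omega=\sum_i\Omega_i,$$
where the $s_j$ range over the active rounds of client $i$ and the round before its arrival.

**Lemma 1 (Communication error).** *Let each $z_i(t)$ be any vector determined before the coins of round $t$ are flipped. With probability at least $1-\delta/2$,*
$$\Big\|g_t-\frac1K\sum_{i\in S_t}z_i(t)\Big\|\le\frac{2\varepsilon}3\ \text{ for all }t,\qquad M=O(\Lambda\Omega+\Lambda^2).$$

Each client thus pays for its variation at scale $R\approx\sqrt K\varepsilon$, while the server obtains accuracy $\varepsilon$. This holds even when all clients move in the same direction.

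**Corollary 2 (Noisy gradients).** *Suppose $z_i(t)$ contains additive noise of norm at most $\sigma\le R$, with mean zero given all earlier draws, and $\|z_i(t)\|\le g_M$. Then Theorem 1 holds with $T\sigma^2/\varepsilon^2$ added inside the bracket in (4).*

## 5 LOWER BOUNDS

We compare against all protocols of the following form. Clients know their present and past losses as functions, compute without limit, share coins, and see all earlier uploads. In each round, each client uploads one message or stays silent. The model $\theta_t$ is any function of the coins and the uploads received. A protocol is *server-scheduled* if the decision to upload depends only on the coins and earlier uploads.

A protocol *succeeds with $M$ uploads* on a family of instances if, on each instance and with probability at least $0.99$, it makes at most $M$ uploads and satisfies $T^{-1}\sum_t\|\nabla F_t(\theta_t)\|^2\le\varepsilon^2$.

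**Theorem 2.** *Let $20\le k\le K$ be integers, and let $m$ divide $T$. There are families of instances with the following properties.*

**(a) Local drift and churn.** *Here $\Gamma=0$, $g_M=O(\sqrt k\varepsilon)$, $W_p\le m(64\sqrt k\varepsilon)^p$ and $LU=O(mk\varepsilon^2)$. Every successful protocol has $M\ge mk/16$, whatever its message size. The same bound holds on a family with $W_p=U=0$ and $\Gamma=(m-1)K$.*

**(b) Global drift.** *Suppose uploads have at most $B\ge1$ bits and $\ln(KTB)\le c\sqrt k$, for a small absolute constant $c$. Here $d=O(\ln(KTB))$, $\Gamma=0$, $g_M=O(\sqrt k\varepsilon)$, $W_2=O(m\varepsilon^2)$, $L\Delta=O(\sqrt k\varepsilon^2)$ and $L\bar V=O(m\sqrt k\varepsilon^2)$. Every successful protocol has $M\ge mk/16$.*

**(c) Server scheduling.** *Here $\Gamma=0$ and $W_p\le2m(4K\varepsilon)^p/K$. Every successful server-scheduled protocol has $M\ge mK/16$.*

*On the families in (a) and (c), Algorithms 1–2 with accuracy at most $\varepsilon$ have $L(\Delta+V)=O(m\varepsilon^2)$ on the event of Theorem 1.*

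**Tightness of the terms.** Run with accuracy $\varepsilon/15$, our method meets the accuracy requirement once $T$ is a large constant multiple of $\tau L(\Delta+V)/\varepsilon^2$. In (a) and (b) we have $\kappa=O(\sqrt k)$, and the terms of (4) are at most of the following orders.

| Family | (I) | (II) | (III) | (IV) | Lower bound |
|---|---|---|---|---|---|
| (a), drift, any $p$ | $k$ | $\sqrt k$ | $m\sqrt k$ | $\mathbf{mk}$ | $mk$ |
| (a), churn | $\mathbf{mk}$ | $\sqrt k$ | $m\sqrt k$ | $0$ | $mk$ |
| (b), $p=2$ | $k$ | $k$ | $\mathbf{mk}$ | $m$ | $mk$ |

In each row a single term accounts for the lower bound. So (I), (III) and (IV) are each necessary up to logarithms, even when the other terms are kept.

**Why clients should decide.** For $1\le p\le2$, part (c) forces $\Omega(K^{2-p}W_p/\varepsilon^p)$ uploads on server-scheduled protocols, against the factor $K^{1-p/2}$ in (4). On that family, (4) gives $\widetilde O(K+m\sqrt K)$ uploads, while server scheduling needs $\Omega(mK)$.

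## 6 CONCLUSION

Letting clients decide when to upload has a provable advantage under drift. Local changes of utility can be followed at a cost that depends only logarithmically on the population size, while changes of the global objective cost a further factor $\kappa$.

The results concern a new algorithm, not UAsyncFL. They require clients to follow the trigger rule, evaluate a gradient in every round, and store past residuals. We have not optimized the logarithms, and we prove no lower bound for term (II) or for the noise term.

## APPENDIX: MATHEMATICAL ANALYSIS

### A.1 Convergence analysis

**Lemma 2.** *Suppose $\|g_t-\nabla F_t(\theta_{t-\tau})\|\le\varepsilon$ for all $t$. Then (3) holds, and the path length $P=\sum_t\|\theta_{t+1}-\theta_t\|$ is at most $(\Delta+V)/\varepsilon$.*

*Proof.* **Server displacement.** Let $S=\sum_t\|v_t\|^2$ and $E_t=L\|\theta_t-\theta_{t-4\tau}\|$. By Cauchy–Schwarz,
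$$\sum_tE_t^2\le(4\tau L\eta)^2S=S/16,\qquad\sum_t\|v_t\|E_t\le S/4.$$
For $t\ge3\tau$,
$$\|\nabla F_t(\theta_t)-g_{t-3\tau}\|\le\varepsilon+D_t+E_t.\tag{5}$$
Smoothness therefore gives, for every $t$,
$$F_t(\theta_t)-F_t(\theta_{t+1})\ge\eta\Big[\big(1-\tfrac{L\eta}2\big)\|v_t\|^2-\|v_t\|(\varepsilon+D_t+E_t)\Big].$$
We have $L\eta/2\le1/32$ and $\|v_t\|D_t\le\|v_t\|^2/8+2D_t^2$. The threshold in (Server Update) gives $\varepsilon\|v_t\|\le\|v_t\|^2/4$. Summing over $t$ and using $G_{T-1}\ge0$,
$$\tfrac{11}{32}\eta S\le\Delta+\sum_{t=1}^{T-1}\big[G_t(\theta_t)-G_{t-1}(\theta_t)\big]+2\eta\sum_tD_t^2 .$$
Hence $S\le48\tau L(\Delta+V)$, and $P\le\eta S/(4\varepsilon)\le(\Delta+V)/\varepsilon$.

**Gradient norms.** For $t\ge3\tau$ we have $\|g_{t-3\tau}\|\le\|v_t\|+4\varepsilon$, so (5) gives
$$\|\nabla F_t(\theta_t)\|^2\le4\big(\|v_t\|^2+25\varepsilon^2+D_t^2+E_t^2\big).$$
For $t<3\tau$ we have $\theta_t=\theta_0$ and $\|\nabla F_0(\theta_0)\|^2\le2L\Delta$, so $\|\nabla F_t(\theta_t)\|^2\le2D_t^2+4L\Delta$. The sum over all $t$ is at most
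$$100\varepsilon^2T+\tfrac{17}4S+4\tau LV+12\tau L\Delta,$$
which gives (3). ∎

### A.2 Communication error: proof of Lemma 1

Order the coins by the round in which they are flipped, breaking ties in a fixed way. Each success probability is determined before its coin is flipped. We use two inequalities.

*Counts.* Let $X$ count the successes among a predictably chosen set of coins, and let $\mu$ be the sum of their probabilities. A Bernoulli$(q)$ variable $\xi$ satisfies $\mathbb Ee^{-\xi}\le e^{-q/2}$ and $\mathbb Ee^{\xi}\le e^{2q}$. So $e^{\mu/2-X}$ and $e^{X-2\mu}$ have expectation at most one. By Markov's inequality, each of
$$\mu\le2X+2\Lambda,\qquad X\le2\mu+\Lambda\tag{6}$$
fails with probability at most $e^{-\Lambda}$.

*Vectors* (Pinelis, 1994, Theorem 3.4, in Bernstein form). Let $Y$ be a finite sum of martingale differences in a Euclidean space, each of norm at most $a$. Let $\langle Y\rangle$ be the sum of their conditional second moments. Then
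$$\Pr\big(\|Y\|>\sqrt{2v\Lambda}+\tfrac23a\Lambda,\ \langle Y\rangle\le v\big)\le2e^{-\Lambda}.\tag{7}$$
The form with the event $\langle Y\rangle\le v$ follows by stopping before that sum exceeds $v$.

Note that $\Lambda>2.7$. Since $N(t)\le KT$, we also have $|\mathcal C(N(t))|\le1+\log_2(KT)\le\Lambda$.

**Step 1: the clock controls every interval.** Let $\mu(s,t]$ be the sum of all tick probabilities in rounds $s+1,\dots,t$. By (Clock),
$$\|y_i(t)-y_i(s)\|^2\le R^2(\omega_i(t)-\omega_i(s))\qquad(i\in S_t).$$
This includes clients that arrived after round $s$. Apply (6) to each interval. Outside an event of probability $T^2e^{-\Lambda}$, for all $-1\le s\le t<T$,
$$\sum_{i\in S_t}\|y_i(t)-y_i(s)\|\le R\sqrt{K\mu(s,t]}\le R\sqrt{2K\big(N(t)-N(s)+\Lambda\big)}.\tag{8}$$

If block $n$ is opened, then $N(t_n)<n+\ell(n)$ by (1), while $N(t_{n'})\ge n-\ell(n)$. So (8) gives
$$\sum_{i\in S_{t_n}}\|u_{i,n}\|\le2R\sqrt{K(\ell(n)+\Lambda)}.$$
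The vector $\hat u_{i,n}-u_{i,n}$ has conditional mean zero, norm at most $\rho_n$, and conditional second moment at most $\rho_n\|u_{i,n}\|$. For each opened block, the last display yields
$$\sum_{i\in S_{t_n}}q_{i,n}\le2(\ell(n)+\Lambda),\qquad\sum_{i\in S_{t_n}}\rho_n\|u_{i,n}\|\le2KR^2.\tag{9}$$

**Step 2: sampling error.** Fix deterministic $t<T$ and $1\le N\le KT$. Let $Y_{t,N}$ be the sum of $\hat u_{i,n}-u_{i,n}$ over the opened blocks $n\in\mathcal C(N)$ with $t_n\le t$ and the clients $i\in S_t\cap S_{t_n}$. Set $Y_{t,0}=0$.

The set $S_t$ is deterministic, so whether a term is included is known before its coin is flipped. Thus $Y_{t,N}$ is a sum of martingale differences of norm at most $R\sqrt{K/\Lambda}$. When (8) holds, (9) gives $\langle Y_{t,N}\rangle\le2\Lambda KR^2$. By (7), outside a further event of probability $2KT^2e^{-\Lambda}$, all pairs $(t,N)$ satisfy
$$\|Y_{t,N}\|\le2R\Lambda\sqrt K+\tfrac23R\sqrt{K\Lambda}\le3R\Lambda\sqrt K.\tag{10}$$

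**Step 3: accuracy.** Take $N=N(t)$. If $n\in\mathcal C(N)$, then $n\le N(t_n)\le N<n+\ell(n)$, so block $n$ is opened.

A client in $S_t\setminus S_{t_n}$ arrived after $t_n$, so $y_i(t_n)=y_i(t_{n'})=0$ for it. The block differences therefore telescope to $y_i(t_N)$ for every $i\in S_t$. By (2),
$$g_t-\frac1K\sum_{i\in S_t}z_i(t)=\frac1KY_{t,N}-\frac1K\sum_{i\in S_t}\big(y_i(t)-y_i(t_N)\big).$$
Since $N(t_N)=N(t)$, (8) bounds the last term by $R\sqrt{2\Lambda/K}\le R\Lambda/\sqrt K$. With (10), the error is at most $4R\Lambda/\sqrt K=2\varepsilon/3$.

**Step 4: uploads.** At a refresh, $z_i$ differs by more than $R/2$ from its value at the previous refresh, or from its value before arrival. So client $i$ refreshes at most $4\Omega_i$ times.

Unrolling (Clock), the final value of $\omega_i$ is a sum of terms $\|y_i(s_j)-y_i(s_{j-1})\|^2/R^2\le1$ over disjoint intervals. At most $4\Omega_i$ of these intervals contain a refresh. On the others, $y_i$ and $z_i$ have equal increments, so they contribute at most $\Omega_i$. The tick probabilities therefore sum to at most $5\Omega$.

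By (6), the total number of ticks is $N\le10\Omega+\Lambda$. Each power of two contributes at most $N$ to $\sum_{n\le N}\ell(n)$, so this sum is at most $N\Lambda$. By (9), the sampling probabilities sum to at most $4N\Lambda$. By (6), at most $8N\Lambda+\Lambda$ samples are uploaded. Departure notices at most double the count, so $M=O(\Lambda\Omega+\Lambda^2)$.

The total failure probability is at most $(T^2+2KT^2+2)e^{-\Lambda}\le\delta/2$. ∎

### A.3 Convergence rate and upload count

*Proof of Theorem 1.* Lemma 1 supplies the hypothesis of Lemma 2, which proves (3). It remains to bound $\Omega$.

Let $\bar R=\min\{R,2g_M\}\le2\kappa\varepsilon$. An increment of $z_i$ of norm $r$ contributes $\min\{r,\bar R\}^2/R^2$ to $\Omega_i$. For $x\ge0$ and $0<p\le2$,
$$\frac{\min\{x,\bar R\}^2}{R^2}\le\frac{\bar R^{2-p}x^p}{R^2}\le\frac{144\Lambda^2}{K}\,\kappa^{2-p}\Big(\frac x\varepsilon\Big)^p.\tag{11}$$

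Each of the $K+\Gamma$ clients has at most one increment that starts before its arrival. It contributes at most $\bar R^2/R^2\le144\Lambda^2\kappa^2/K$.

For active rounds $s<t$, we have $\|z_i(t)-z_i(s)\|\le x+x'$, where $x=L\|\theta_{t-\tau}-\theta_{s-\tau}\|$ and $x'=d_i(s,t)$. Moreover,
$$\min\{x+x',\bar R\}^2\le2\min\{x,\bar R\}^2+2\min\{x',\bar R\}^2.$$
Apply (11) to $x$ with exponent $1$ and to $x'$ with exponent $p$. Only $K$ clients are active in each round, so the values $x$ sum to at most $KLP$ over all clients. Hence
$$\Omega\le288\Lambda^2\Big[\kappa^2\Big(1+\frac\Gamma K\Big)+\frac{\kappa LP}\varepsilon+\frac{\kappa^{2-p}W_p}{\varepsilon^p}\Big].$$
Now (4) follows from Lemma 1, $P\le(\Delta+V)/\varepsilon$ and $\kappa\ge1$. ∎

*Proof of Corollary 1.* A $2L$-smooth function $f$ satisfies $\|\nabla f\|^2\le4L(f-\inf f)\le4L\operatorname{osc}f$. Apply this to $f_i^t-f_i^s$ and to $F_t-F_{t-3\tau}$, and use subadditivity of $\operatorname{osc}$. This gives $W_2\le4LU$ and $\sum_tD_t^2\le12\tau L\bar V$. Also $G_t-G_{t-1}\le\operatorname{osc}(F_t-F_{t-1})$ pointwise, so $V\le13\bar V$. ∎

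*Proof of Corollary 2.* Apply (7) to the noise of each round, with $a=\sigma$ and $v=K\sigma^2$. Outside an event of probability $2Te^{-\Lambda}\le\delta/2$, the mean noise in every round has norm at most $2\sigma\Lambda/\sqrt K\le\varepsilon/3$. Together with Lemma 1, this gives the hypothesis of Lemma 2.

In the bound on $\Omega$, each of the at most $KT$ increments gains a third summand $2\sigma$. This changes the absolute constant and adds $O(KT\sigma^2/R^2)=O(\Lambda^2T\sigma^2/\varepsilon^2)$. ∎

### A.4 Lower bounds: proof of Theorem 2

**Common construction.** Split the rounds into $m$ equal phases, and start from $\theta_0=0$. Fix a smooth $\chi:\mathbb R\to[-2,2]$ with $\chi(s)=s$ on $[-1,1]$, $|\chi'|\le1$ and $\chi''$ bounded.

Each part chooses $A$ and $b$ with $2\varepsilon\le b\le2A$. Let $\lambda=C_0A/L$ for a large absolute constant $C_0$. Define $\psi$ by $\psi(0)=0$, with $\psi'(y)$ equal to $Ly/2$ clipped to $[-2b,2b]$. For $|\beta|\le b$,
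$$|\psi'(y)+\beta\chi'(y/\lambda)|<2\varepsilon\ \Longrightarrow\ |y|<4b/L\le\lambda,\tag{12}$$
because the hypothesis forces $|\psi'(y)|<2b$. Also,
$$\psi(y)+\beta\lambda\chi(y/\lambda)\ge\psi(y)-b|y|\ge-b^2/L.\tag{13}$$

Parts (a) and (c) use the $L$-smooth one-dimensional losses
$$f_i^t(y)=\psi(y)+a_i^t\lambda\chi(y/\lambda),\qquad|a_i^t|\le A.\tag{14}$$
The coefficients are constant within a phase, and their mean $\beta_t$ satisfies $|\beta_t|\le b$.

Write $y_t$ for the server's iterate, and call round $t$ *bad* if $|\psi'(y_t)+\beta_t|\ge2\varepsilon$. By (12), a bad round has gradient norm at least $2\varepsilon$. For a phase with $M'$ uploads, define
$$Z=(\text{fraction of its rounds that are bad})+\frac{2\min\{M',k\}}k\in[0,3].$$

In each part we draw a random instance that lies in the family with probability at least $0.99$, and show that $\mathbb EZ\ge0.47$ in every phase. Protocols are extended arbitrarily outside the family. In a successful run, at most a quarter of the rounds are bad. Averaging over the phases gives
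$$0.47\le\tfrac14+\tfrac{2M}{mk}+3\cdot0.02,$$
and hence $M\ge mk/16$.

In (a) and (b), form $k$ groups of $\lfloor K/k\rfloor$ clients. The remaining clients have coefficient zero. Let $A=32\sqrt k\varepsilon$ and $a=16\varepsilon K/(\sqrt k\lfloor K/k\rfloor)\le A$. If the members of group $j$ have coefficient $aX_j$ with $X_j=\pm1$, the mean coefficient is
$$\beta=\frac{16\varepsilon}{\sqrt k}\sum_{j=1}^kX_j.$$

The next lemma accounts for the information carried by silence.

**Lemma 3.** *Suppose the signs $X_j$ of a phase are independent and uniform, all other randomness is fixed, and each client's private data depend only on its group's sign. Then $\mathbb EZ\ge1/2$.*

*Proof.* Process the clients' opportunities to upload in order. Given the transcript so far, the action of a client in an unexposed group is a function of that group's sign. If the two signs give different actions, *expose* the sign. At least one of the two actions is an upload, so an upload then occurs with conditional probability at least $1/2$. The expected number of exposed signs is therefore at most $2\,\mathbb E\min\{M',k\}$.

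Given the outcome of this process, the iterates of the phase are determined, and the unexposed signs are independent and uniform. Suppose at least $k/2$ are unexposed. Their sum takes any given value with probability at most $\sqrt{2/k}$. An open interval of length $4\varepsilon$ contains at most $\sqrt k/8+1$ possible values of $\beta$. For $k\ge20$ we have $(\sqrt k/8+1)\sqrt{2/k}\le1/2$, so each round is bad with conditional probability at least $1/2$.

By Markov's inequality, more than $k/2$ signs are exposed with probability at most $4\,\mathbb E\min\{M',k\}/k$. The expected bad fraction is thus at least $1/2-2\,\mathbb E\min\{M',k\}/k$. ∎

**Part (a).** Draw fresh uniform signs in each phase, conditioned on $|\sum_jX_j|\le10\sqrt k$, and take $b=160\varepsilon$. By Chebyshev's inequality, the conditioning changes the law of one phase by at most $0.01$ in total variation. Fixing the coins and the earlier phases, Lemma 3 gives $\mathbb EZ\ge0.5-0.03$.

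Gradients are at most $A+2b$. Each loss changes fewer than $m$ times, each time by a function of oscillation at most $8A\lambda$, and $d_i\le2A$. This gives the stated bounds on $g_M$, $U$ and $W_p$. For the churn version, replace all clients at each phase boundary.

**Part (b).** Let $Q=5000KT(B+1)$ and $b=k^{1/4}\varepsilon$. Choose a set $\mathcal U$ of $Q$ unit vectors at mutual distance at least $1$. A greedy packing of the normalized cube provides one in dimension $O(\ln Q)$. Fix a smooth radial function $\phi$ with values in $[0,1]$ that equals $1$ within radius $1/4$ and vanishes beyond radius $0.45$. Its first two derivatives are bounded by absolute constants.

Group $j$ holds a row of independent uniform signs $(X_j[u])_{u\in\mathcal U}$, fixed for all time. Each phase has an independent uniform location $w\in\mathcal U$, made public when the phase starts. A client of group $j$ has loss
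$$f_i^t(x,y)=16\varepsilon\lambda\sqrt{1+\|x/\lambda-w\|^2}+\psi(y)+a\lambda\chi(y/\lambda)\sum_{u\in\mathcal U}X_j[u]\,\phi(x/\lambda-u).$$
The remaining clients omit the last term. The bumps have disjoint supports. So the loss is $L$-smooth for large $C_0$, and its gradient is $O(A)$.

Put $\beta[u]=16\varepsilon\sum_jX_j[u]/\sqrt k$. The family consists of the instances with $|\beta[u]|\le b$ for all $u$. By Hoeffding's inequality, this fails with probability at most $2Qe^{-\sqrt k/512}\le0.01$ when $c$ is small.

*Parameters.* Only the first term of the loss changes with time. It is $16\varepsilon$-Lipschitz and its center moves by at most $2\lambda$. So $\bar V\le64m\varepsilon\lambda$ and $W_2\le m(32\varepsilon)^2$. By (13), $\Delta\le16\varepsilon\lambda+b^2/L$. Since $\lambda=O(\sqrt k\varepsilon/L)$, these are the stated bounds.

*Small gradients.* Suppose $\|\nabla F_t(x,y)\|<2\varepsilon$. By (12), $|y|<4b/L\le\lambda$. The $x$-gradient of the averaged last term is then at most
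$$4b^2\|\nabla\phi\|_\infty/(L\lambda)\le\varepsilon$$
for large $C_0$. So the first term has gradient norm below $3\varepsilon$, which forces $\|x/\lambda-w\|<1/4$. At such a point, $\partial_yF_t=\psi'(y)+\beta[w]$. With $\beta_t=\beta[w]$, bad rounds therefore again have gradient norm at least $2\varepsilon$.

*Earlier uploads reveal little.* We use the standard information argument for the indexing problem. Fix the coins and the earlier locations, and let $\Pi$ be the transcript before the current phase. Its entropy is at most $KT(B+1)$. The columns $X[u]=(X_j[u])_j$ are independent, so
$$\sum_uI(X[u];\Pi)\le KT(B+1).$$
The current location $w$ is independent of $(X,\Pi)$. By Pinsker's and Jensen's inequalities, the law of $X[w]$ given $(\Pi,w)$ is within expected total variation $\sqrt{KT(B+1)/(2Q)}=0.01$ of uniform.

Consistency with $\Pi$, including all silences, is a separate condition on each row. Hence the rows remain independent given $(\Pi,w)$. For each group, draw in advance one row from its conditional law given $X_j[w]=1$ and one given $X_j[w]=-1$. If a sign has probability zero, use any row with that sign. Then let the actual sign select the row.

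This reproduces the joint law of the rows. Once the advance draws are fixed, each group's data depend only on its sign. Replacing the signs by uniform ones changes $\mathbb EZ$ by at most $0.03$, so Lemma 3 gives $\mathbb EZ\ge0.47$.

**Part (c).** We repeat in each phase the standard example of a single hidden component. Set $k=K$, $A=2K\varepsilon$ and $b=2\varepsilon$. In each phase, one uniformly chosen client has coefficient $\pm A$ with a uniform sign, and all others have coefficient zero. A client chosen $r$ times changes its loss at most $2r$ times, which gives the bound on $W_p$.

Fix the coins and the earlier phases. Until the chosen client is polled, a server-scheduled protocol follows a fixed list of distinct clients. Let $j$ be the length of this list. Then $\mathbb E\min\{M',K\}\ge j/2$.

With probability $1-j/K$, the chosen client is not on the list. The iterates are then independent of the sign of $\beta_t=\pm2\varepsilon$, so each round is bad with probability at least $1/2$. Thus $\mathbb EZ\ge\frac12(1-j/K)+j/K\ge\frac12$.

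**The value of $V$ in (a) and (c).** Here $b=O(\varepsilon)$, and $\Delta\le b^2/L$ by (13). Let $r_0=2(b+\varepsilon)/L$. We show by induction that our iterates satisfy $|\theta_t|\le2r_0$ on the event of Theorem 1.

While this bound holds, $|v_s|\le Lr_0+b+\varepsilon=\frac32Lr_0$. A nonzero $v_t$ has the sign of $F'_{t-3\tau}(\theta_{t-4\tau})$. So a step to the right requires $\psi'(\theta_{t-4\tau})<b$, and hence $\theta_{t-4\tau}<r_0$. Then
$$\theta_{t+1}\le r_0+(4\tau+1)\eta\cdot\tfrac32Lr_0\le2r_0.$$
Steps to the left are symmetric, which completes the induction.

A minimizer $\theta^*$ of $F_t$ satisfies $|\theta^*|\le r_0$. With $H=F_t-F_{t-1}$, we have $\inf F_t\ge\inf F_{t-1}+H(\theta^*)$. At a phase boundary, therefore,
$$G_t(\theta_t)-G_{t-1}(\theta_t)\le H(\theta_t)-H(\theta^*)\le6br_0.$$
Finally, $D_t\le2b$, and $D_t$ is nonzero in at most $3\tau m$ rounds. Hence $LV=O(m\varepsilon^2)$. ∎

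### A.5 Discussion on the bound and the rate

**The rate in (3) is optimal.** Let $T\ge\tau$, and let every delay equal $\tau$. For any $r>0$, give all clients the loss $(r^2/L)\sin(L\theta/r+\varphi)$, where the uniform angle $\varphi$ is redrawn every $\tau$ rounds. In any protocol, $\theta_t$ is independent of the current angle, so $\mathbb E|F_t'(\theta_t)|^2=r^2/2$. Also,
$$\Delta+\bar V\le4r^2\lceil T/\tau\rceil/L\le8r^2T/(\tau L).$$
The expected error is therefore at least $\tau L(\Delta+\bar V)/(16T)$. This matches (3) up to a constant when $\varepsilon$ is small.

**The factor $1/K$ in the source paper's rate.** Take identical clients with $f(\theta)=\sqrt{1+\theta^2}$, no staleness and no churn. Let $E=T=1$, and initialize the model and the server pool at $10$. In the source paper's notation, $\sigma_e=\gamma=0$, so its Theorem 3 asserts
$$\min_{t\in\{0,1\}}|f'(\theta_t)|^2\le2(f(10)-1)/K<20/K.$$
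The Jacobian correction vanishes, the local step has length below $1$, and the server multiplies it by $2-1/K$. Thus $\theta_1\ge8$, and the left side is at least $64/65$. The asserted bound fails for $K\ge21$. A larger population reduces the uploads needed per client, as (4) shows, but it does not divide the stationarity error by $K$.
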